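# Connected Facility Location and Tree-Shaped Virtual Private Networks: Approximation Below a Factor of Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that clients in a network must be served by facilities, and that the facilities must also be joined to one another by a backbone. This is the *Connected Facility Location* problem. Gupta, Kleinberg, Kumar, Rastogi and Yener showed that it captures the design of a tree-shaped virtual private network with asymmetric traffic bounds. They approximated it within 10.66, and within 9.002 when facilities can be opened anywhere at no cost. Later work brought these factors down to about 3.19 and 2.80.

We give randomized algorithms, running in expected polynomial time, with expected approximation ratio 1.95 for the general problem and $\ln 4+\frac12+\varepsilon$, for any fixed $\varepsilon>0$, when facilities are free. The second ratio is below 1.89 for small $\varepsilon$. It also holds for single-sink rent-or-buy and for the cheapest tree-shaped virtual private network. All ratios are measured against the integral optimum.

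## 1 Introduction

An organization with sites scattered across a public network can connect them by reserving bandwidth on existing links. In the hose model, each site $v$ declares only the total rates $b_{in}(v)$ and $b_{out}(v)$ at which it may receive and send. The reservation must carry every traffic pattern that obeys these limits. When the reserved links must form a tree, the problem of finding the cheapest reservation is called $AsymT$.

Gupta, Kleinberg, Kumar, Rastogi and Yener [9] observed that an optimal tree has a core, on which all edges receive the same bandwidth, and that the sites reach this core along shortest paths. Choosing the core is an instance of *Connected Facility Location* (CFL), a problem introduced by Karger and Minkoff [14]. In CFL one pays to open facilities, to bring each client to an open facility, and to join the open facilities by a Steiner tree. We call an instance *free* if a facility can be opened at every vertex at no cost. The instances arising from $AsymT$ are free. A free instance with one prescribed facility is an instance of *single-sink rent-or-buy*.

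**Our results.** We give a randomized 1.95-approximation for CFL, and a randomized $(\ln4+\frac12+\varepsilon)$-approximation for free instances, single-sink rent-or-buy and $AsymT$. The proof has two parts.

First, we show that it is enough to handle instances in which every vertex is within distance $L$ of a root, with an additive error that is a small multiple of $L$ times the total demand. In such an instance the backbone can be cut into pieces, each containing a constant number of facilities and attached directly to the root. This gives a linear program with no connectivity constraints.

Second, we round this program in two phases. The first phase samples many pieces from one fractional solution. The second solves the program again after each sample. To bound the later programs, we let unserved clients reach the network through served ones, whose connections may be long. For clients served in the first phase, independence of the samples controls this cost. Clients served in the second phase stay in the program, and the savings available to them cancel the cost of routing through them.

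Unlike Theorem 2.6 of [9], our theorem does not bound the integrality gap of the cut relaxation used there. The exponent in our running time is a very large constant.

**Connections to Related Work.** Swamy and Kumar [16] improved the ratios of [9] to 8.55 for CFL and 4.55 for free instances. Gupta, Kumar and Roughgarden [10] reached 3.55 for free instances by sampling clients. Eisenbrand, Grandoni, Rothvoß and Schäfer [6] obtained 4.00 and 2.92. The latter becomes 2.80 with the $(\ln4+\varepsilon)$-approximation for Steiner tree of Byrka, Grandoni, Rothvoß and Sanità [2], and this is still the bound quoted in December 2026 [17]. Grandoni and Rothvoß [7] obtained 3.19 for CFL. These are the best published ratios we know of, apart from the gain obtained by substituting a recent Steiner tree algorithm with ratio below $\ln 4$ [18].

CFL contains uncapacitated facility location, which is hard to approximate below 1.463 [8]. For that special case the threshold has recently been attained, by work building on the iterative rounding of [3]; see [11].

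Several of our ingredients come from earlier work.

- Sampling from a repeatedly solved program, and comparing it with a decaying copy of the optimum, is the method of [2]. Our random links extend the witness trees of that paper.
- Oversampling facilities to reduce connection costs goes back to [1, 4].
- Letting served clients contribute their savings from switching is a feature of the greedy algorithm of Jain, Mahdian and Saberi [13].
- Random clients are used as cheap terminals in [10]. Routing to them along the optimal backbone is the core detouring of [6].
- Our reduction uses random shifting in the spirit of [12], and radii resembling those of Mettu and Plaxton [15].

## 2 Tree Solutions and Connected Facility Location

**Definition 2.1** *An instance of* CFL *consists of a finite metric $(V,c)$, opening costs $f_i\in[0,\infty]$ for $i\in V$, a set $D$ of clients located at vertices and having demands $d_j>0$, and a parameter $M>0$. A solution is a nonempty set $A\subseteq V$ of open facilities and a tree $T$ containing $A$. Its cost is*
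$$f(A)+M\,c(T)+\sum_{j\in D}d_j\,c(j,A).$$

Put $\rho=1.94875$ for general instances, and $\rho=\ln4+\frac12<1.8863$ for free instances.

**Theorem 2.2** *For every fixed $\varepsilon>0$, a randomized algorithm finds, in expected polynomial time, a solution to CFL of expected cost at most $(\rho+\varepsilon)OPT$. The ratio $\ln4+\frac12+\varepsilon$ also holds for single-sink rent-or-buy and for $AsymT$.*

Dividing the objective by $M$, we may assume that $M=1$ and that client $j$ has *weight* $w_j=d_j/M$. A *rooted* instance has a vertex $r$ with $f_r=0$ that must be open. Theorem 2.2 follows from the next two statements.

**Theorem 2.3** *Fix $\eta>0$. Given a rooted instance of total client weight $W$ in which $c(v,r)\le L$ for all $v$, one can find in expected polynomial time a solution of expected cost at most $\rho\,OPT+\eta LW$.*

**Theorem 2.4** *The guarantee of Theorem 2.3, for every fixed $\eta$, yields an expected $(\rho+\varepsilon)$-approximation for arbitrary rooted instances, in expected polynomial time for every fixed $\varepsilon$. If the input is free, Theorem 2.3 is applied only to free instances.*

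Sections 3 and 4 prove Theorem 2.3. The proof of Theorem 2.4 is in the Appendix.

**Proof of Theorem 2.2:** Try each vertex of finite opening cost as the root, pay its opening cost separately, and keep the best solution. Single-sink rent-or-buy is the rooted free case.

For $AsymT$ we use [9, Appendix A]. Its optimum equals that of the free instance with demands $b_{in}(v)+b_{out}(v)$ and $M=\min\{\sum_v b_{in}(v),\sum_v b_{out}(v)\}$. Any solution of that instance can be converted in polynomial time into a tree reservation of no greater cost. ∎

## 3 Instances of Bounded Radius

We prove Theorem 2.3 with error $O(\eta\log(1/\eta))LW$ for small $\eta$, which is equivalent. Assume $LW>0$. Add a *dummy* client of weight 1 at $r$. It never costs anything and is not counted in $W$. Let $N=|D|\ge2$, including the dummy.

### 3.1 The Linear Program

Suppose that the facilities in $A\ni r$ are already open and connected. For $P\subseteq V$, let $\mathrm{buy}_A(P)$ be $f(P\setminus A)$ plus the least length of an edge set connecting each vertex of $P$ to $A$.

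Let $q=\lceil\eta^{-2}\rceil$. A *piece* is a set $Q$, possibly empty, of at most $2q$ vertices of finite opening cost. For a piece, $\mathrm{buy}_A(Q)$ can be computed in polynomial time, since after contracting $A$ it is a Steiner tree problem with a constant number of terminals [5]. For $J\subseteq D$ and $0<\lambda\le1$, define $LP(A,J,\lambda)$ by
$$\min\ \sum_Q \mathrm{buy}_A(Q)\,y_Q+\lambda\sum_{j\in J}w_j\sum_Q c(j,A\cup Q)\,x_{jQ}$$
$$\text{s.t.}\quad \sum_Qx_{jQ}=1\ \ \text{for all } j\in J,\qquad x_{jQ}\le y_Q,\qquad x,y\ge0 .$$
We always take an optimal solution with $y_Q=\max_jx_{jQ}$, so that $\sum_Qy_Q\le N$.

**Lemma 3.1** *For every $P\subseteq V$,*
$$LP(A,J,\lambda)\le \mathrm{buy}_A(P)+\lambda\sum_{j\in J}w_j\,c(j,A\cup P)+3\eta LW.$$

**Proof:** The empty piece alone gives value at most $LW$, so assume $\mathrm{buy}_A(P)<LW$. Let $P'\subseteq P$ be a maximal set whose points are more than $\eta L$ from each other and from $A$. Replacing $P$ by $P'$ increases each client's distance by at most $\eta L$.

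Contract $A$ and consider the tree connecting $P$ to it. An Euler tour of this tree shows that $|P'|\le2W/\eta$. Using edges of length zero, make the tree binary with the points of $P'$ at leaves. Repeatedly detach a lowest subtree containing at least $q$ of these points. It contains at most $2q$ of them, and we join it to the root at cost at most $L$. These extra edges cost at most $L|P'|/q\le2\eta LW$ in total. The detached subtrees and the remainder split $P'$ into pieces, which give an integral solution of the required value. ∎

### 3.2 The Algorithm

Let $p=0.275$ for general instances and $p=1/4$ for free instances. Put
$$\gamma=\ln(1/p),\qquad \lambda=\frac{(1-p)(1+2p)}{\gamma},\qquad s=p-\frac{p^2}2 .$$
In both cases $3p<\lambda<1$; the values of $\lambda$ are $0.870\ldots$ and $0.811\ldots$. We ignore the rounding of these constants to rationals, whose effect can be absorbed in the error term.

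A *draw* from a solution $(x,y)$ picks piece $Q$ with probability $y_Q/N$, and picks nothing with the remaining probability. It opens and connects $Q$, and *marks* each $j\in J$ independently with probability $x_{jQ}/y_Q$. Thus a draw marks a given client of $J$ with probability exactly $1/N$.

**Phase 1:** Solve $LP(\{r\},D,\lambda)$. Make independent draws from this one solution, their number being Poisson with mean $\gamma N$. Call a client *early* if it gets marked, and *late* otherwise.

**Phase 2:** Let $J$ be the set of late clients. Repeat the following step $\lceil N\ln(1/\eta)\rceil$ times: solve $LP(A,J,1)$ for the current open set $A$, and make one draw. Clients remain in $J$ after being marked.

At the end, assign each client to its nearest open facility.

### 3.3 The Analysis

Let $a_j=\sum_Qc(j,\{r\}\cup Q)x_{jQ}$ be the fractional distance of $j$ in Phase 1. Let $e_j$ be its distance to the open set at the end of that phase.

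At the start of a step of Phase 2 there are three kinds of clients: the early clients $E$, the marked late clients $C$, and the unmarked clients $U$. Write $E_j,C_j,U_j$ for their indicators, and $b_j=c(j,A)$ for the current distance.

For the analysis, imagine that Phase 2 continues forever. If a nonnegative quantity $Z$ has value $Z_n$ at the start of step $n$, put
$$\langle Z\rangle=\frac1N\sum_{n\ge0}\mathbb E[Z_n].$$

**Lemma 3.2** *For all clients $i$ and $j$:*

*(a) $\langle U_i\rangle=p$;*

*(b) $\langle U_i(1-U_j)\rangle\le s$;*

*(c) $\langle U_i(E_j+2C_j)\rangle\le p$;*

*(d) $\mathbb E[e_jE_j]+2\langle e_jE_jU_i\rangle\le\lambda\gamma\,a_j$.*

**Proof:** In Phase 1, the numbers of draws with different outcomes are independent Poisson variables. Hence a given client is late with probability $p$, and two given clients are both late with probability at least $p^2$.

Condition on Phase 1. A late client is marked with probability $1/N$ in each step, so the conditional value of $\langle U_i\rangle$ is 1 when $i$ is late. This gives (a). A step marks one of two given clients with probability at most $2/N$. So if both are late, the conditional value of $\langle U_iU_j\rangle$ is at least $1/2$. This gives (b).

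For (c), suppose $i$ is late. If $j$ is early, the conditional value is 1. If $j$ is late, it is that of $2\langle U_i\rangle-2\langle U_iU_j\rangle$, which is at most 1.

For (d), fix $t\ge0$. Call a piece $Q$ *far* if $c(j,\{r\}\cup Q)>t$, and let $\delta=\delta(t)$ be the sum of $x_{jQ}$ over far pieces. If $j$ is early and $e_j>t$, then some far draw marks $j$ and no near draw does. This has probability $p^{1-\delta}(1-p^\delta)$. If in addition $i$ is late, then no draw marks $i$, and some far draw marks $j$ but not $i$. These two events are independent, and their joint probability is at most $p(1-p^\delta)$. The left side of (d) is therefore at most $\int_0^\infty F(\delta(t))\,dt$, where
$$F(\delta)=(p^{1-\delta}+2p)(1-p^\delta)=p^{1-\delta}+p-2p^{1+\delta}.$$
We have $F(0)=0$, $F(1)=\lambda\gamma$ and $F'(0)=3p\gamma<\lambda\gamma$. Since $F''$ is increasing, $F$ is first concave and then convex. On the concave part it lies below its tangent at 0, and hence below the line $\lambda\gamma\delta$. On the convex part it lies below this line because it does so at both endpoints. Finally, $\int_0^\infty\delta(t)\,dt=a_j$. ∎

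The cost of a step is governed by
$$\Gamma=\min_{P\subseteq V}\Big[\mathrm{buy}_A(P)+\sum_{j\in U\cup C}w_j\,c(j,A\cup P)\Big]-\sum_{j\in C}w_jb_j .$$
The next lemma is proved in Section 4.

**Lemma 3.3** *Let $\beta=p+1.6s$ for general instances and $\beta=2p$ for free instances. There are numbers $B,R\ge0$ and a quantity $\Lambda\ge\max\{\Gamma,0\}$, defined at every step, such that $B$ is the opening and tree cost of an optimal solution, $R$ is its connection cost, and*
$$\mathbb E\Big[\sum_jw_je_jE_j\Big]+\langle\Lambda\rangle\le\beta B+3pR+\lambda\gamma\sum_jw_ja_j .$$

**Proof of Theorem 2.3:** Let $\Psi=\sum_{j\in C}w_jb_j$, which is zero when Phase 2 begins. A client marked by a draw of $Q$ ends the step at distance at most $c(j,A\cup Q)$, and no distance ever increases. So the expected purchase in a step, plus the expected change in $\Psi$, is at most
$$\frac{LP(A,J,1)-\Psi}{N}\le\frac{\Gamma+3\eta LW}{N},$$
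by Lemma 3.1. Each client is still unmarked at the end with probability at most $\eta$, and its distance is then at most $L$.

Let $y$ refer to the Phase 1 solution. Adding both phases, and using Lemma 3.3 and then Lemma 3.1, we bound the expected cost, up to $O(\eta\log(1/\eta))LW$, by
$$\gamma\sum_Q\mathrm{buy}_{\{r\}}(Q)y_Q+\mathbb E\Big[\sum_jw_je_jE_j\Big]+\langle\Lambda\rangle\ \le\ \gamma\,LP(\{r\},D,\lambda)+\beta B+3pR$$
$$\le(\gamma+\beta)B+(1+4p-2p^2)R+3\gamma\eta LW.$$
For $p=0.275$, the coefficient of $B$ is less than $1.2910+0.6545=1.9455$, and that of $R$ is $1.94875$. For free instances the coefficients are $\ln4+\frac12$ and $\frac{15}8$. ∎

## 4 The Comparison Solution

We prove Lemma 3.3 by building a random candidate for the minimum in $\Gamma$ out of an optimal solution. We divide the clients into groups and choose a random leader in each. A path of the optimal tree is kept only while the leader responsible for it is unmarked. The parts that are kept, and the clients left outside them, reach $A$ through marked leaders.

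All random choices in this section are independent of the algorithm. Probabilities refer to these choices, with the state of the algorithm fixed.

### 4.1 Groups and Links

Using shortcuts and edges of length zero, write an optimal tree $T$ in the following form. The root $r$ has one child, and every other internal vertex has two. The leaves are the open facilities, each serving at least one client. Clients served by $r$ use leaf copies of $r$, and the dummy has a copy to itself.

The *mass* of a vertex is the weight of the clients served at or below it. A vertex is *heavy* if its mass is at least 1, and *light* otherwise. The heavy vertices form a subtree, the *skeleton*. Because of the dummy, it contains $r$ and its child.

In a free instance, move each light vertex to the location of its nearest heavy ancestor. An edge above a light vertex loses its whole length, and clients of total weight less than 1 travel at most that much further. So the solution remains optimal, and every edge outside the skeleton now has length zero.

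Let $o_j$ be the distance from $j$ to its facility. Put $R=\sum_jw_jo_j$, and let $B$ be the rest of the cost.

**Groups:** A skeleton vertex $v\ne r$ is of one of three kinds.

- It has two heavy children. We call it a *fork*.
- It has one heavy and one light child. The clients below the light child form a *side group*. The group's tree is that child's subtree together with the edge to $v$.
- It has no heavy child. The clients at or below it form an *end group*, whose tree is the subtree at $v$. Either $v$ is a facility, or this tree consists of two *halves* meeting at $v$, each of mass less than 1.

In the last two cases $v$ is the *base* of the group. We write $\mu$ for the weight of a group. Side groups have $\mu<1$. End groups have $\mu\ge1$, and those with two halves have $\mu<2$.

**Random choices:** The following choices are independent. Each fork prefers one of its two children uniformly at random. Each group chooses a *leader*, picking $j$ with probability $w_j/\mu$. Each side group takes one of four roles:

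| role | absent | host | plain | feeder |
|---|---|---|---|---|
| probability | $1-\mu$ | $\mu(1-\mu)$ | $\mu^2/2$ | $\mu^2/2$ |

Hosts, plain groups and end groups are called *stops*. Stops and feeders are *present*.

Put $\nu=1$ and $\sigma=1-\mu/2$ for a side group, and $\nu=\sigma=1/\mu$ for an end group. A group is present with leader $j$ with probability $\nu w_j$. It is a stop with leader $j$ with probability $\sigma w_j$.

**Links:** The skeleton edges split into *strands*. These are maximal downward paths that continue through the preferred child at each fork they pass. Every strand ends at an end group. Each present group has a *link*, which is a path starting at its base.

- The link of a feeder descends its strand to the next stop.
- The link of a stop climbs its strand to the previous stop. If there is none, it climbs to the top of the strand. It ends there if that vertex is $r$. Otherwise the top is a fork, and the link descends the strand through the fork's preferred child to the next stop.

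No link ends at a feeder. The link of a stop ends at $r$, higher on the same strand, or on a strand nearer the root. Hence following links always leads to $r$.

For a skeleton edge $e$, let $h_e$ be the expected number of links that descend $e$. Let $g_e$ be the probability that the nearest stop above $e$ on its strand exists and is a host.

**Lemma 4.1** *Exactly one link climbs each skeleton edge $e$, and $h_e+g_e\le1$.*

**Proof:** The climbing link is that of the first stop below $e$ on its strand. For the inequality we work downward from the top edge, where the sum is zero. Suppose it is $t\le1$ on the edge entering a vertex.

If the vertex is a fork, the sum on a child edge is $t+1$ given that the child is preferred, and zero otherwise. Its value is thus $(t+1)/2\le1$.

If the vertex is the base of a side group, the four roles give $t$, $1$, $0$ and $t+1$ respectively. The average is $(1-\mu+\mu^2/2)t+\mu-\mu^2/2\le1$. ∎

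For a group, $h$ and $g$ will denote these values on the edge entering its base.

### 4.2 Purchases and Routes

A link is *active* if the leader of its group is in $U$. A group $G$ is *hit* if an active link would end at $G$ were it a stop. This event does not depend on the role or leader of $G$. An absent group is hit exactly when an active link passes through its base.

Call $G$ *exposed* if it is not hit, and the nearest stop above it on its strand is a host with leader in $U$. An exposed group is *invited* by that host if an independent coin of bias $\sigma$ comes up heads. These events too are independent of the role and leader of $G$.

**Purchases:** We buy all active links. To *activate* a group, or a half, is to buy its tree and open its facilities. We do this in three situations.

1. A present group with leader in $U$ is activated.
2. An absent group that is hit is activated.
3. Suppose a stop is hit and has leader $j\notin U$. We buy a *junction*, namely a path of length at most $o_j+b_j$ from the facility of $j$ to $A$. If the stop is an end group with two halves, we activate the half containing $j$. We activate the other half, of mass $m$ say, with probability $(1-m)/(\mu-m)$. Any other such stop is activated entirely.

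Everything bought is connected to $A$. Indeed, each activated part touches an active link. An active link ends at $r$, at a stop whose own link is active, or at a stop with a junction.

The probability in rule 3 is chosen so that
$$\frac m\mu+\frac{\mu-m}{\mu}\cdot\frac{1-m}{\mu-m}=\frac1\mu. \tag{4.1}$$

**Routes:** A client $i\in U$ first goes to its own facility in $T$, paying $o_i$ per unit of weight. If we have opened that facility, it stays. Otherwise it continues along $T$ as follows.

- If its group is absent, it goes to the facility of the leader of the next stop below.
- If its group is present, is invited, and has its leader in $C$, it goes to the facility of the host's leader, which is open.
- Otherwise it goes to the facility of its own leader.

If we have not opened the facility it reaches, then the leader $j$ in question is not in $U$. The client then *exits through $j$*, reaching $A$ after a further distance of at most $o_j+b_j$.

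A client $j\in C$ is *offered* its own facility if we have opened it. Failing that, it is offered the facility of the host's leader if its group is invited. It accepts an offer independently, with a probability fixed below. If it accepts, it goes to its own facility and then along $T$. Otherwise it stays at distance $b_j$.

For $j\notin U$, define $\ell_j$ by letting $w_j\ell_j$ be the expected weight exiting through $j$, plus the probability of a junction at $j$.

**Lemma 4.2** *There are coefficients $\alpha_{ij}\ge0$, independent of the state of the algorithm, such that $\sum_i\alpha_{ij}\le2$ and $\ell_j\le\sum_i\alpha_{ij}U_i$ for all $j\notin U$. Moreover, each $j\in C$ receives an offer with probability at least $\ell_j$.*

**Proof:** Let $G$ be the group of $j$. Let $\zeta$ and $\varphi$ be the probabilities that $G$ is hit and that it is exposed. Let $u=\nu\,w(G\cap U)$, which is the probability that $G$ is present with leader in $U$.

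*Outcomes in which $G$ is hit.* Junctions contribute $\zeta\sigma$ to $\ell_j$. An exit through $j$ can occur only if $G$ is a feeder, and it is then made by clients of $G$. For a side group this contributes $\zeta(1-\sigma)u$.

A side group that is hit is activated unless it is a feeder with leader outside $U$. That has probability $(\mu/2)(\mu-u)\le(1-\sigma)(1-u)$. So the facility of $j$ is opened with conditional probability at least $\sigma+(1-\sigma)u$. In an end group it is opened with conditional probability at least $\sigma$, by (4.1). In both cases the offers cover the contribution to $\ell_j$.

*Outcomes in which $G$ is not hit.* Consider a side group $G'$ above $G$, of weight $\mu'$. Fix all choices other than those of $G$ and $G'$. Suppose that the two bases lie on one strand with no stop between them, and that $G$ is not hit when $G'$ is absent. The expected weight that $G'$ sends down is then at most $(1-\mu')w(G'\cap U)$. This is also the probability that $G'$ is a host with leader in $U$. In that event $G$ is exposed, since turning $G'$ into a stop sends no new link to $G$.

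Exposures by different groups $G'$ are disjoint events. Also, $G$ is a stop with leader $j$ with probability $\sigma w_j$. Hence clients of other groups contribute at most $\sigma\varphi$ to $\ell_j$.

Clients of $G$ contribute at most $(1-\zeta)u$. If $j\in C$, they exit through $j$ only when $G$ is not invited, so they contribute at most $(1-\zeta-\sigma\varphi)u$. For such a $j$, the probability that $G$ is not hit and $j$ gets an offer is exactly $\sigma\varphi+(1-\zeta-\sigma\varphi)u$. This proves the second assertion.

We have also shown that $\ell_j\le\sigma\zeta+\sigma\varphi+u$. By a union bound over links, $\zeta$ is at most a fixed nonnegative combination of the $U_i$. Its coefficients sum to $1+h$ for a side group and to $h$ for an end group. Likewise $\varphi$ is at most such a combination with sum $g$, and $u$ is one with sum $\nu\mu$. By Lemma 4.1, the total is at most $2(1-\mu/2)+\mu=2$ for a side group, and at most $1/\mu+1\le2$ for an end group. ∎

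We now choose the acceptance probabilities so that each $j\in C$ takes an offer with overall probability exactly $\ell_j$. Apart from travel along $T$, its contribution to our bound on $\Gamma$ is
$$w_j\big[\ell_jo_j+(1-\ell_j)b_j+\ell_j(o_j+b_j)-b_j\big]=2w_j\ell_jo_j .$$
The distance $b_j$ has cancelled. For early clients we use $b_j\le e_j$. Thus
$$\Gamma\le\Theta+\sum_jw_jo_jU_j+\sum_{i,j}\alpha_{ij}w_j\big[o_jU_i(E_j+2C_j)+e_jE_jU_i\big], \tag{4.2}$$
where $\Theta$ is the expected cost of opening facilities, buying edges of $T$, and travelling along $T$.

### 4.3 The Cost on the Tree

Let $\pi_{ij}$ be the probability that $i$ leads a host and $j$ leads the next stop below it on its strand.

**Lemma 4.3** *On each edge of $T$, the expected travelling weight is at most the load produced by sending the following amounts between the facilities of $i$ and $j$, for all ordered pairs $(i,j)$:*

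- *$\nu w_iw_jU_i(1-U_j)$, if $i$ and $j$ are in the same group;*
- *$\pi_{ij}U_i(E_j+2C_j)$, otherwise.*

**Proof:** The first term allows for a trip by each unmarked client to its own leader whenever the group is present and the leader is marked.

A side group of weight $\mu'$ is absent with probability $1-\mu'$. It is a host with leader $i$ with probability $w_i(1-\mu')$. So trips out of absent groups are covered by $\pi_{ij}U_i(E_j+C_j)$.

It remains to cover the trips to hosts by $\pi_{ij}U_iC_j$. A group $G$ is invited by a host with leader $i$ with probability at most $U_i\pi_{ij}/w_j$, a value that is the same for every $j\in G$. Condition on this event. For $G_0\subseteq G$, the expected weight of $G_0$ that goes to the host is at most
$$(1-u)\,w(G_0\cap C)+\nu\,w(G\cap C)\,w(G_0\cap U),$$
where again $u=\nu\,w(G\cap U)$. For $G_0=G$ this equals $w(G\cap C)$, which settles all edges outside the tree of $G$.

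For an edge in that tree, let $G_0$ be the set of clients below it. If the leader is outside $G_0$, the unmarked clients of $G_0$ would have crossed this edge on the trip to their leader. They skip that trip, so the first term pays for their crossing. What remains is at most
$$(1-u)\,w(G_0\cap C)+\nu\,w(G_0\cap C)\,w(G_0\cap U)\le w(G_0\cap C).\qquad∎$$

**Proof of Lemma 3.3:** We bound the use of each edge and facility by a fixed nonnegative combination of the quantities in Lemma 3.2(a)–(c). Substituting these bounds for $\Theta$ in (4.2) defines $\Lambda$. The *charge* to an edge or facility is the value of $\langle\cdot\rangle$ on its bound. We show that every charge to an item of positive cost is at most $\beta$.

**Skeleton edges:** Active links charge at most $(1+h_e)p$. The values $\pi_{ij}$ of the pairs whose path uses $e$ sum to $g_e$, so travel charges at most $g_ep$. The total is at most $2p\le\beta$. In a free instance nothing else has positive cost.

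For the remaining cases we have $p=0.275$, so $p\le1.16s$. Let $m<1$ be the mass below the edge under consideration. Our bounds will be affine and nondecreasing in $(h,g)$. By Lemma 4.1 it therefore suffices to check $(h,g)=(1,0)$ and $(h,g)=(0,1)$.

**Edges of a side group:** Activation by rule 1 charges $\mu p$. Activation by rule 3 charges at most $\mu\sigma(1+h)s$. For rule 2, either the climbing link is active, or it is inactive and some descending link is active. This charges at most $(1-\mu)(p+hs)$. Adding the travel from Lemma 4.3, the charge is at most
$$p+\mu\sigma s+(1-\mu^2/2)hs+2m(\mu-m)s+m(1-\mu)p+\sigma mgp .$$
Put $t=1-\mu$. Maximizing over $m$ gives
$$2m(\mu-m)+1.16\,m(1-\mu)\le\tfrac18(2-0.84t)^2\le\tfrac12 .$$
For $(h,g)=(1,0)$, the charge is at most $p$ plus $s$ times
$$1+t(1-t)+\tfrac18(2-0.84t)^2=1.5+0.58t-0.9118t^2<1.6 .$$
For $(h,g)=(0,1)$, we use $\sigma m\le\sigma\mu\le\frac12$. The charge is then at most $p+(0.5+0.5+0.58)s$.

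**Edges of an end group:** Here $1\le\mu<2$. Rule 1 charges $p$, and rule 3 charges at most $hs/\mu$ by (4.1). With travel, the charge is at most
$$p+\frac{hs}{\mu}+2m\Big(1-\frac m\mu\Big)s+\frac{mgp}{\mu}.$$
For $(h,g)=(1,0)$ this is at most $p+(1/\mu+\mu/2)s\le p+1.5s$.

For $(h,g)=(0,1)$ it is at most $p$ plus $s$ times $1.16m/\mu+2m(1-m/\mu)$. This expression is affine in $1/\mu$. At $\mu=1$ it is $3.16m-2m^2<1.25$, and at $\mu=2$ it is $2.58m-m^2\le1.58$.

**Facilities:** A light facility is opened only when its parent edge is bought by an activation, so the bounds above apply to it. A heavy facility is an end group by itself, and its charge is at most $p+hs\le\beta$.

The terms replacing $\Theta$ thus contribute at most $\beta B$ to $\langle\Lambda\rangle$. By Lemma 3.2(a),(c) and $\sum_i\alpha_{ij}\le2$, the terms of (4.2) involving $o_j$ contribute at most $3pR$. By Lemma 3.2(d), the terms involving $e_j$, together with $\mathbb E[\sum_jw_je_jE_j]$, contribute at most $\lambda\gamma\sum_jw_ja_j$. ∎

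## A The Reduction from CFL to Bounded Radius

We prove Theorem 2.4. We choose a set of anchors that can be attached cheaply to an optimal solution, and sort the clients into widely separated scales by their distance from the anchors. Each scale gives one instance of bounded radius. Because the scale boundaries are random, little is lost in cutting the optimum apart or in joining the solutions together.

Fix an integer $K\ge12$ and put $\Delta=3^{K^3}$. We obtain ratio $\rho+O(1/K)$. Clients at distance zero from $r$ may be ignored.

**Anchors:** Compute a rooted solution $S_0$ of cost $O(OPT)$. To do so, add a client of weight 1 at $r$, run a constant-factor algorithm for CFL [9, 16], and buy the path used by that client.

Divide the clients into *batches*. A facility of $S_0$ serving weight at least $K$ gives one batch. List the other facilities in the order of their first visits in an Euler tour of the tree of $S_0$. Cut the list into consecutive batches of weight in $[K,2K)$, leaving a remainder of weight less than $K$.

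In each batch $H$, choose a client with probability proportional to weight. Its location $v_H$ is an *anchor*. Let $z_H$ be the facility serving it in $S_0$, and define
$$\mathrm{rad}(H)=c(v_H,z_H)+\frac1{w(H)}\Big(f_{z_H}+\sum_{j\in H}w_jc(j,v_H)+\frac{\mathrm{cost}(S_0)}{|D|}\Big).$$
The last term only ensures that the radius is positive.

Let $F_H$ and $R_H$ be the opening and connection costs of the batch in $S_0$. Let $t_H$ be the length of the tour between its first and last facilities, which is zero if it has only one. The triangle inequality gives
$$\mathbb E[w(H)\,\mathrm{rad}(H)]\le F_H+3R_H+2Kt_H+\mathrm{cost}(S_0)/|D|.$$
These bounds sum to $O(K)\,OPT$.

Define the *height* of a vertex by
$$\psi(v)=\min\Big\{c(v,r),\ \min_H\big(\mathrm{rad}(H)+c(v,v_H)\big)\Big\}.$$
This function is 1-Lipschitz. Discard each anchor with $\psi(v_H)<\mathrm{rad}(H)$, and keep only one anchor at any vertex. This does not change $\psi$. Regard $r$ as an anchor too.

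Each vertex $v$ has an anchor $a(v)$ attaining the minimum, and we take $a(v)=v$ when $v$ is an anchor. Both $c(v,a(v))$ and $\psi(a(v))$ are at most $\psi(v)$.

A batch satisfies $\sum_{j\in H}w_j\psi(j)\le2w(H)\,\mathrm{rad}(H)$. The remainder can reach $r$ along the tree of $S_0$ at cost $O(K)\,OPT$. Hence
$$\mathbb E\Big[\sum_jw_j\psi(j)+\sum_{\text{anchors }v}\psi(v)\Big]=O(K)\,OPT. \tag{A.1}$$

**Levels:** Choose $\xi$ uniformly in $[0,1)$, and put $\theta_k=\Delta^{k+\xi}$ for $k\in\mathbb Z$. A number in $(\theta_{k-1},\theta_k]$ has *level* $k$, and zero has level $-\infty$. The level of a vertex or client is that of its height. For $0\le x\le y$, a change of variables gives
$$\mathbb E\sum_{k:\,x\le\theta_k<y}\theta_k=\frac{y-x}{\ln\Delta}. \tag{A.2}$$
Let $L_k$ be the power of two in $[K\theta_k,2K\theta_k)$. The algorithm uses $\xi$ only in comparisons, so its bits can be generated as needed.

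Join two anchors of level at most $k$ if they are within distance $3\theta_k$. The resulting components are the *$k$-clusters*.

**The instances:** Form $I_k$ from the complete graph on $V$ as follows. Contract each $(k-1)$-cluster to a node with opening cost zero. The node containing $r$ is the root. Add an *artificial* edge of length $L_k$ from every other node to the root, and take shortest-path distances.

The clients of $I_k$ are the original clients of level $k$, together with *auxiliary* clients of weight 1. There is one auxiliary client at each anchor of level $k$, and one at each contracted node other than the root. Let $W_k$ be the total weight. If the input is free, so is $I_k$.

We use all $k$ from the lowest level of a client or non-root anchor, up to a level at which $\theta_k$ exceeds every distance and height. There are polynomially many. Apply Theorem 2.3 to each $I_k$ with $\eta=1/(2K\Delta)$, and let $\mathrm{cost}_k$ be the cost obtained. The additive error is at most $\theta_{k-1}W_k$. Define
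$$Y=\sum_jw_j\,\theta_{\mathrm{level}(j)-1}+\sum_{\text{anchors }v\ne r}\theta_{\mathrm{level}(v)-1},$$
where the first sum is over original clients. By (A.1) and (A.2), $\mathbb E[Y]=O(K^{-2})\,OPT$.

**Lemma A.1** $\ \mathbb E\sum_k\mathrm{cost}_k\le(\rho+O(1/K))\,OPT$.

**Proof:** Take an optimal tree and give its edges weight 1. Attach each client $j$ to its facility by a pendant edge of weight $w_j$. Attach each non-root anchor, by a pendant edge of weight 1, to the facility of the client that defined it. Let $OPT^+$ be the opening cost plus the weighted length of this tree. Every batch has weight at least $K$, so $\mathbb E[OPT^+]\le(1+1/K)\,OPT$.

For an edge $e=uv$ of this tree, put
$$\mathrm{lo}(e)=\min\{\psi(u),\psi(v)\},\qquad \mathrm{hi}(e)=\max\{\psi(u),\psi(v),c(u,v)\}.$$
The level of $e$ is that of $\mathrm{hi}(e)$. Say that $e$ *crosses* $k$ if $\mathrm{lo}(e)\le\theta_k<\mathrm{hi}(e)$. Let $X$ be the sum, over all edges $e$ and all $k$ that $e$ crosses, of $\theta_k$ times the weight of $e$. Since $\mathrm{hi}(e)-\mathrm{lo}(e)\le c(e)$, equation (A.2) gives $\mathbb E[X]=O(K^{-3})\,OPT$.

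Map the tree into $I_k$. A vertex $v$ of level below $k$ goes to the contracted node containing $a(v)$. A vertex of level $k$ goes to itself, and a vertex of higher level goes to the root. The distance between the images of the ends of an edge $e$ is bounded as follows.

- If $e$ has level below $k$, the distance is zero, because the anchors of its ends are within $3\theta_{k-1}$ of each other.
- If $e$ has level $k$, the distance is at most $c(e)$, plus $2\theta_{k-1}$ if $e$ crosses $k-1$.
- If $e$ has level above $k$, the distance is at most $2L_k$ if $e$ crosses $k$, and is zero otherwise.

In $I_k$, open the contracted nodes and the images of the optimal facilities. Buy the images of the optimal tree's edges, and of the pendant edges of anchors of level below $k$. This connects all open facilities to the root. Auxiliary clients at contracted nodes pay nothing, and the other clients use the images of their pendant edges. An optimal facility is paid for only at its own level. Therefore
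$$\sum_kOPT(I_k)\le OPT^++(4K+2)X .$$

It remains to bound the additive errors. Take a $k$-cluster not containing $r$, and walk in the tree from one of its anchors to $r$. As long as the edges have level at most $k$, each vertex $v$ visited has level at most $k$, and $a(v)$ stays in the cluster. So the walk must meet an edge of higher level, and the first such edge crosses $k$. This edge has weight 1, and it is found in this way by at most two clusters. Hence $\sum_k\theta_{k-1}W_k\le Y+2X$, and the lemma follows. ∎

**Lemma A.2** *The solutions to the instances $I_k$ can be combined in polynomial time into a solution of cost at most $(1+12/K)\sum_k\mathrm{cost}_k+(K+2)Y$.*

**Proof:** Start with only $r$ open, and process the levels in increasing order. After level $k$ the following will hold.

(i) Each $k$-cluster is connected by bought edges, and everything bought is connected to an anchor of level at most $k$.

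(ii) Every anchor of level at most $k$ is within $L_k/2$ of an open facility.

*Connecting the clusters.* Expand the tree of the solution to $I_k$ into original and artificial edges. Add the paths of the auxiliary clients. These clients have weight 1, so $\mathrm{cost}_k$ already pays for their paths. Open the facilities of the solution, other than contracted nodes.

Suppose the resulting subgraph has $m$ artificial edges. Delete them, saving $mL_k$ and leaving at most $m+1$ components. By (i) for the previous level, these components remain connected when the contractions are undone.

Consider a component with no anchor. If it serves an original client of level $k$ along a path that avoids artificial edges and contracted nodes, then it is within $L_k+\theta_k$ of an anchor of level at most $k$, and we connect it to that anchor. Otherwise we discard it.

At most $m$ further edges, each of length at most $3\theta_k$, now connect each $k$-cluster. This establishes (i). The net increase in cost is at most $4m\theta_k\le(4/K)\,\mathrm{cost}_k$.

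*Serving the clients.* Let $\delta_j\le L_k$ be the connection distance in $I_k$ of an original client $j$ of level $k$. There are three cases. If its path avoids artificial edges and contracted nodes, it has an open facility within $\delta_j$. If the path meets a contracted node before any artificial edge, it has one within $\delta_j+L_{k-1}/2$, by (ii) for the previous level. Otherwise $\delta_j=L_k$. In this last case, once (ii) holds for level $k$, the client has an open facility within $\theta_k+L_k/2\le\delta_j$.

Over all levels, the extra connection cost is at most $KY$.

*Restoring (ii).* Examine the anchors $v_H$ of level $k$ in turn. If no open facility is within $L_k/2$ of $v_H$, open $z_H$ and connect it to $v_H$. Since $\mathrm{rad}(H)=\psi(v_H)\le\theta_k$, this restores (ii) for $v_H$ at cost at most $w(H)\theta_k$.

To pay for this, note that at least half the weight of $H$ lies within $2\theta_k$ of $v_H$. Just before $z_H$ is opened, each such client $j$ is more than $L_k/2-2\theta_k\ge4\theta_k$ from every open facility.

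- The level of $j$ is not below $k$. Otherwise (ii) for the previous level would put an open facility within $\theta_{k-1}+L_{k-1}/2\le\theta_k$ of $j$.
- If its level is $k$, the three cases above give $\delta_j\ge L_k/2-3\theta_k\ge K\theta_k/4$.
- If its level is above $k$, then $w_j\theta_k$ is at most its term in $Y$.

The batches are disjoint. So all these openings and connections together cost at most $(8/K)\sum_k\mathrm{cost}_k+2Y$.

At the last level all anchors lie in one cluster with $r$, so (i) shows that the solution is feasible. Adding the three increases gives the stated bound. ∎

By Lemmas A.1 and A.2, the expected cost is at most $(\rho+O(1/K))\,OPT$. Taking $K$ large enough in terms of $\varepsilon$ proves Theorem 2.4. ∎
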